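\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Convergence of Sparse Kaczmarz Methods at the Known-Support Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaczmarz methods with hard thresholding recover an $s$-sparse solution of a linear system in $\R^N$ while reading one row at a time. In existing guarantees, the number of rows needed for relative error $\varepsilon$ is a product, at least of order $s\ln(N/s)\cdot\ln(1/\varepsilon)$. The search for the support is thus paid for again with every digit of accuracy. In this paper, we show that it needs to be paid for only once.

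We propose Kaczmarz with adaptive thresholding (KZAT), which stores $O(N)$ numbers and lets the residuals determine the thresholding period. For Gaussian or Bernoulli rows and every $s$-sparse signal, whatever the sizes of its entries, KZAT reaches root mean square error $\varepsilon$ after an expected
\[
(2+o(1))\,s\ln(N/s)+(2+o(1))\,s\ln(1/\varepsilon)
\]
rows, each read once, as $s$ and $N/s$ grow. The first term is the Donoho--Tanner threshold of $\ell_1$ minimization. The second is what the randomized Kaczmarz method needs when it is given the support. For random rows of a Hadamard matrix, or of any sign matrix with a vanishing restricted isometry constant, the first term keeps the constant $2$ and the second is $O(s\ln(1/\varepsilon))$. Under Gaussian noise, the same single pass attains the minimax risk with its sharp constant.
\end{abstract}

\section{Introduction}

The Kaczmarz method (KZ) solves a linear system by projecting the iterate onto one equation at a time. With random isotropic rows in dimension $s$, each projection multiplies the mean square error by $1-1/s$ \cite{SV}. Relative error $\varepsilon$ therefore takes about $2s\ln(1/\varepsilon)$ rows.

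In compressed sensing, the solution has $s$ nonzero entries at unknown positions among $N$. For Gaussian matrices with $s\ll N$, minimizing the $\ell_1$ norm recovers it once the number of rows passes a sharp threshold, asymptotic to $2s\ln(N/s)$ \cite{DT,ALMT}. Solvers for this problem, like iterative hard thresholding (IHT) \cite{BD}, keep the whole matrix and pass over it many times.

Zhang et al.\ \cite{Zhang} combined the two approaches by thresholding after each Kaczmarz sweep. Jeong and Needell \cite{JN} proved that this method converges linearly. They also introduced Kaczmarz with periodic thresholding (KZPT) and asked which period gives the fastest rate. For subsampled bounded orthonormal systems (BOS), their best period reaches error $\varepsilon$ after $O(s\ln^4N\cdot\ln(1/\varepsilon))$ rows. Multistage stochastic mirror descent needs $O(s\ln N\cdot\ln(1/\varepsilon))$ rows \cite{JKT}. All such guarantees that we know of for general sparse signals are products of this kind. The obstacle is that the entries of the signal may lie on many scales, so there is no time after which the support can be taken as known.

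In this paper, we replace the product by a sum. Our method, Kaczmarz with adaptive thresholding (KZAT), needs about
\begin{equation}\label{eq:headline}
2s\ln(N/s)+2s\ln(1/\varepsilon)
\end{equation}
Gaussian or Bernoulli rows, with no assumption on the nonzero entries. It spends $O(N)$ operations on each row and then discards it. To our knowledge, this is the first single-pass method with $O(N)$ memory proved to reach the $\ell_1$ threshold for all sparse signals, and the first proved to converge at the known-support rate uniformly over them.

The constant $2$ in the first term of \eqref{eq:headline} does not depend on independence of the entries. It holds for random rows of every Hadamard matrix and every fixed signal. The guarantees we know of for that problem have unspecified or much larger constants, even when the whole matrix may be stored \cite{CP,NSW}. For the Walsh--Hadamard matrix, we show that no algorithm can improve the constant by more than a factor $2\ln2<1.39$. Our analysis also covers repeated sampling from a fixed bounded matrix with the restricted isometry property (RIP). There it removes the whole factor $\ln^4N$ from the rate in \cite{JN}.

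The proof has two main ingredients. The first is a counting argument in which every nonzero entry costs about $2\ln(N/s)$ rows before it is found, regardless of its size. The second is a splitting of the Kaczmarz update into a part that is controlled in $\ell_2$ and a part whose coordinates have Gaussian tails on the scale of the \emph{observed} residual. The splitting handles the very heavy-tailed residuals of Hadamard rows. It allows periods too short for the rows of one period to satisfy the RIP.

\subsection{Organization}
Section~\ref{sec:alg} describes the measurement models and the method. Section~\ref{sec:main} states and proves the convergence theorem. Section~\ref{sec:opt} compares its rate with three lower bounds. Section~\ref{sec:related} discusses the closest earlier work, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $\|\cdot\|$ for the $\ell_2$ norm and $y_\Omega$ for the restriction of $y$ to an index set $\Omega$. We also use the norm $\|y\|_{(s)}=\max_{|\Omega|\le s}\|y_\Omega\|$. The operator $T_s$ keeps $s$ entries of largest magnitude, and $H_\lambda$ keeps the entries of magnitude greater than $\lambda$. Both set the other entries to zero. We put $u_+=\max(u,0)$. The letters $c,C$ denote positive universal constants, and $C_\alpha$ denotes a constant that depends only on $\alpha$. Their values may change from line to line.

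\section{Kaczmarz with adaptive thresholding}\label{sec:alg}

Let $x\in\R^N$ be $s$-sparse. We read independent copies of an equation $(a,b)$, where $b=\inner{a,x}+e$ and the noise $e\sim N(0,\sigma^2)$ is independent of $a$. The case $\sigma=0$ is allowed. The row $a$ follows one of three models.
\begin{itemize}
\item[(G)] It is a standard Gaussian vector.
\item[(B)] It is uniformly distributed on $\{-1,1\}^N$.
\item[(R)] It is a uniformly random row of a fixed $m\times N$ matrix $A$ such that $|A_{ij}|\le K$ and
\[
(1-\delta)\|v\|^2\le \tfrac1m\|Av\|^2\le(1+\delta)\|v\|^2\quad\text{for all $3s$-sparse $v$},
\]
where $K\ge1$ and $\delta\le1/2$.
\end{itemize}
In models (G) and (B) we set $K=1$, $\delta=0$ and $M=1$. In model (R) we set $M=K^2s$. Sampling from a BOS is model (R) with $m=N$ and $\delta=0$. Hadamard matrices, which are the BOS considered in \cite{JN}, have $K=1$. In every model, the matrix $\Sigma=\E aa^T$ satisfies
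\begin{equation}\label{eq:rip}
\|(\Sigma-I)v\|_{(s)}\le\delta\|v\|\quad\text{for all $2s$-sparse $v$}.
\end{equation}

Given an iterate $x^k$ and $p$ equations, define the residuals and the averaged step
\begin{equation}\label{eq:g}
r_t=b_t-\inner{a_t,x^k},\qquad g^k=\frac1p\sum_{t=1}^p r_ta_t .
\end{equation}
For rows of squared norm $N$, the vector $g^k$ is $N$ times the average of $p$ Kaczmarz displacements, as in \cite{MTMN}. Jeong and Needell observed that, for orthogonal rows, it is exactly the displacement of $p$ consecutive Kaczmarz steps of size $N/p$. For sub-Gaussian rows, they choose their two step sizes so that a sweep approximates it. In this form, KZPT is the iteration
\begin{equation}\label{eq:kzpt}
x^{k+1}=T_s(x^k+g^k).
\end{equation}

KZAT, given in Algorithm~\ref{alg}, differs from \eqref{eq:kzpt} in three ways. A period ends as soon as the residuals show that $g^k$ is accurate enough. Entries below the current noise level are removed even if fewer than $s$ remain. Finally, the step is damped by a factor $\theta$, and the part removed by thresholding is carried over to the next period.

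\begin{algorithm}[ht]
\caption{KZAT}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} sparsity $s$, bound $\rho\ge\|x\|$, noise level $\sigma$, entry bound $K$, step size $\theta$, threshold parameter $L$, minimal period $p_{\min}$
\State \textbf{Initialize:} $z^0=x^0=0$ and $\tau_0^2=\rho^2/s$.
\For{$k=0,1,2,\dots$}
\State Set $\tau_{k+1}^2:=(1-\theta)\tau_k^2$ and $\nu_k:=\tau_{k+1}^2/\theta$.
\State Read new equations, accumulating \eqref{eq:g}, up to the first $p=p_k$ such that
\[
p\ge p_{\min}+\theta\sigma^2/\nu_k\qquad\text{and}\qquad K^2\sum_{t=1}^p r_t^2\le\nu_kp^2 .
\]
\State $z^{k+1}:=x^k+\theta g^k+(1-\theta)(z^k-x^k)$ \hfill [averaged Kaczmarz step with carry-over]
\State $x^{k+1}:=T_s\big(H_{\sqrt L\,\tau_{k+1}}(z^{k+1})\big)$ \hfill [hard thresholding]
\EndFor
\State \textbf{Outputs:} the $s$-sparse iterates $x^k$.
\end{algorithmic}
\end{algorithm}

The method stores three vectors in $\R^N$ and a few scalars. We write $n_k=p_0+\dots+p_{k-1}$ for the number of rows read when $x^k$ is formed.

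\section{Linear Convergence of KZAT}\label{sec:main}

Our main theorem bounds the error and the number of rows in terms of the deterministic levels $\tau_k^2=(1-\theta)^k\rho^2/s$.

\begin{thm}\label{thm:main}
For every $\eta\in(0,1)$ there are $\theta\in(0,\eta)$ and $\delta_0,C_1,C_2>0$, depending only on $\eta$, with the following property. Consider model (G), model (B), or model (R) with $\delta\le\delta_0$. Run KZAT with
\[
L=(2+\eta)\ln(N/s)+C_1,\qquad p_{\min}=\lceil C_1M\rceil,
\]
and put $n_k^*=K^2(sL+\sigma^2/\tau_k^2)$. Then, for every $s$-sparse $x$ with $\|x\|\le\rho$ and every $k\ge0$,
\begin{align}
\E\|x^k-x\|^2&\le\big((1+\eta)sL+C_2M\big)\tau_k^2,\label{eq:err}\\
\E(n_k-n_k^*)_+&\le\eta\, n_k^*+K^2\big((1+\eta)s+C_2M\big)\ln\frac{\tau_0^2}{\tau_k^2}.\label{eq:rows}
\end{align}
Moreover,
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\ \tau_k^{-2}\,\E\|x^k-x\|^2\le(1+\eta)s+C_2M .
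\end{equation}
\end{thm}

In the noiseless setting, this gives the bounds announced in the introduction.

\begin{cor}\label{cor}
Let $\sigma=0$ and $\eta,\varepsilon\in(0,1)$. The parameters of KZAT and an index $k$ can be chosen so that every $s$-sparse $x$ with $\|x\|\le\rho$ satisfies $\E\|x^k-x\|^2\le\varepsilon^2\rho^2$, with the following number of rows.
\begin{enumerate}
\item[(a)] In models (G) and (B),
\[
\E n_k\le(2+\eta)\,s\ln(N/s)+\big((2+\eta)s+C_\eta\big)\ln(1/\varepsilon)+C_\eta s .
\]
\item[(b)] In model (R), if $\delta$ is below a constant that depends only on $\eta$,
\[
\E n_k\le(2+\eta)K^2s\ln(N/s)+C_{\eta,K}\,s\ln(2/\varepsilon).
\]
\item[(c)] Suppose that $N/s\to\infty$ and $\ln(1/\varepsilon)=o(\ln(N/s))$, and that the rows are Gaussian, Bernoulli or Hadamard. Then the choice can be made so that, with probability tending to one,
\[
\|x^k-x\|\le\varepsilon\rho\qquad\text{and}\qquad n_k\le(2+o(1))\,s\ln(N/s).
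\]
\end{enumerate}
\end{cor}

\begin{rem}[Why the two costs add]
The proof shows that $z^k$ behaves like $x$ plus noise of variance $\tau_k^2$ in each coordinate. For $\sigma=0$ and $K=1$, period $k$ takes about $\|x^k-x\|^2(\tau_{k+1}^{-2}-\tau_k^{-2})$ rows. An entry $x_j$ contributes $x_j^2$ to the squared error until $\tau_k^{-2}$ reaches $L/x_j^2$. Up to that time it therefore costs $L$ rows, whatever its size. Afterwards it contributes $\tau_k^2$, and costs one row for each unit decrease of $\ln\tau_k^2$.
\end{rem}

\begin{rem}[A fixed system]
Part (b) applies to a fixed underdetermined system $Ax=b$, with rows reused as often as needed. Its hypothesis holds with high probability for Bernoulli matrices with $m\ge C_\eta s\ln(2N/s)$ rows \cite[Chapter~9]{FR}, and for subsampled BOS with $m\ge C_{\eta,K}s\ln^2(2s)\ln(2N)$ rows \cite{BDJR}. Apart from a one-time cost of $O(s\ln(N/s))$ rows, the error contracts by $\exp(-cm/s)$ per $m$ rows read. The factor obtained in \cite{JN} with the best fixed period is $\exp(-cm/(s\ln^4N))$.
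\end{rem}

\begin{rem}[Sharp statistical error]
Let $\sigma>0$, $K=1$ and $N/s\to\infty$. Take a budget $n\ge s\sigma^2/\rho^2$ that is of larger order than $s\ln(N/s)+s\ln(n\rho^2/(s\sigma^2))$, and stop at the last $k$ with $\sigma^2/\tau_k^2\le n$. Then \eqref{eq:err} and \eqref{eq:rows} give
\[
\E n_k\le(1+\eta+o(1))\,n,\qquad \E\|x^k-x\|^2\le(2+O(\eta)+o(1))\,\frac{\sigma^2s\ln(N/s)}{n}.
\]
This is the minimax risk for Gaussian designs, including the constant \cite{SC}. For a fixed signal in model (G) or (B), \eqref{eq:limsup} gives more:
\[
\limsup_{k\to\infty}\ \E n_k\cdot\E\|x^k-x\|^2\le(1+\eta)^2\sigma^2(s+C_2).
\]
Thus the factor $\ln(N/s)$ eventually disappears, as it does for least squares on the true support.
\end{rem}

We prove Theorem~\ref{thm:main} by studying first one row, then one period, and then the whole run. The following lemma describes the contribution of one row when the current error is $v$.

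\begin{lem}[Splitting]\label{lem:split}
Let $\alpha\in(0,1)$, let $v$ be $2s$-sparse, and put $r=\inner{a,v}+e$ and $\omega^2=\E r^2$. In each of the three models, $\E r^4\le CM\omega^4$ and
\[
ra=\Sigma v+Uf+\zeta .
\]
Here $U$ is a deterministic matrix with $\|Uy\|_{(s)}\le2\|y\|$ for all $y$. The vectors $f$ and $\zeta$ are functions of $(a,e)$ that satisfy $\E f=0$, $\E\|f\|^2\le C_\alpha M\omega^2$, and
\begin{equation}\label{eq:selfnorm}
\E\exp\Big(u\zeta_j-\tfrac12(1+\alpha)^2K^2u^2r^2\Big)\le1\qquad\text{for all $j$ and all $u\in\R$}.
\end{equation}
\end{lem}

The point of \eqref{eq:selfnorm} is that it involves the observed value $r^2$ and not its mean. The lemma is trivial when $\omega=0$, so we assume $\omega>0$.

\subsection{Warm-up: Gaussian Rows}

\begin{proof}[Proof of Lemma~\ref{lem:split} in model (G)]
Here $\E r^4=3\omega^4$ and $\E[a\mid r]=rv/\omega^2$. Take
\[
U=I,\qquad f=(r^2/\omega^2-1)v,\qquad \zeta=r\,(a-\E[a\mid r]).
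\]
Then $\E f=0$ and $\E\|f\|^2=2\|v\|^2\le2\omega^2$. Given $r$, each $\zeta_j$ is a centered Gaussian variable of variance at most $r^2$, which gives \eqref{eq:selfnorm}.
\end{proof}

\subsection{Bounded Rows}

For discrete rows, the exact value of $r$ may reveal many entries of $a$, and then $\E[a\mid r]$ is large. We therefore reveal $r$ one binary digit at a time.

\begin{proof}[Proof of Lemma~\ref{lem:split} in models (B) and (R)]
Note that $\|v\|^2+\sigma^2\le2\omega^2$. The bound on $\E r^4$ follows from $\E\inner{a,v}^4\le3\|v\|^4$ in model (B), and from $|\inner{a,v}|\le K\sqrt{2s}\,\|v\|$ in model (R).

For $2^l\le|y|<2^{l+1}$ and $i\ge0$, let $[y]_i$ be $y$ rounded toward zero to a multiple of $2^{l-i}$, and let $[0]_i=0$. The map $[\,\cdot\,]_i$ takes $2^i$ values in each interval $[2^l,2^{l+1})$. Summing geometric series over $l$, we get for every $B>0$
\begin{equation}\label{eq:count}
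\sum_{y\ne0} y^2\min\{1,(B/|y|)^3\}\le C\,2^iB^2,
\end{equation}
where $y$ runs over the values of $[\,\cdot\,]_i$.

Let $i_0$ be the least integer with $2^{-i_0}\le\alpha$. Put
\[
d_{i_0}=[r]_{i_0},\quad c_{i_0}=1,\qquad\text{and}\qquad d_i=[r]_i-[r]_{i-1},\quad c_i=2^{-i}\quad(i>i_0).
\]
Then $r=\sum_id_i$ and $\bar c:=\sum_ic_i\le1+\alpha$. Also, $d_i$ is a function of $[r]_i$, and $|d_i|\le c_i|[r]_i|\le c_i|r|$. Define
\[
\bar a^{(i)}=\E\big[a\mid e,[r]_i\big],\qquad h=\sum_id_i\bar a^{(i)},\qquad \zeta=\sum_id_i(a-\bar a^{(i)}).
\]
Thus $ra=h+\zeta$, and $\E h=\E[ra]=\Sigma v$ by dominated convergence.

We first prove \eqref{eq:selfnorm}. Fix $j$ and let $X_i=d_i(a_j-\bar a^{(i)}_j)$. Since $|a_j|\le K$, Hoeffding's lemma applied conditionally on $(e,[r]_i)$ gives $\E\exp(uX_i-K^2u^2d_i^2/2)\le1$ for all $u$. This remains true with $c_i^2r^2$ in place of $d_i^2$. By convexity, with $u_i=u\bar c/c_i$,
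\[
\exp\big(u\zeta_j-\tfrac12\bar c^2K^2u^2r^2\big)\le\sum_i\frac{c_i}{\bar c}\exp\big(u_iX_i-\tfrac12K^2u_i^2c_i^2r^2\big).
\]
Taking expectations gives \eqref{eq:selfnorm}.

Next we write $d_i\bar a^{(i)}=U\phi_i$ in such a way that
\begin{equation}\label{eq:phi}
\E\|\phi_i\|^2\le Cc_i^2\,2^iM\omega^2 .
\end{equation}
Condition on $e$, and let $\pi_y$ be the conditional probability that $[r]_i=y$.

In model (R), take $U=A^T/\sqrt m$, so that $\|Uy\|_{(s)}\le\sqrt{1+\delta}\,\|y\|$. Let $J_y$ be the set of rows for which $[r]_i=y$. When the sampled row lies in $J_y$, we have $\bar a^{(i)}=A^T\one_{J_y}/|J_y|$. We then set $\phi_i=d_i\sqrt m\,\one_{J_y}/|J_y|$, which has $\|\phi_i\|^2=d_i^2/\pi_y$. All values that occur satisfy $|y|\le B:=K\sqrt{2s}\,\|v\|+|e|$. By \eqref{eq:count},
\[
\E\big[\|\phi_i\|^2\mid e\big]\le c_i^2\sum_{|y|\le B}y^2\le Cc_i^2\,2^iB^2 .
\]

In model (B), take $U=I$ and $\phi_i=d_i\bar a^{(i)}$. For a unit vector $w$, H\"older's inequality gives
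\[
\E\big[\inner{a,w}\one\{[r]_i=y\}\mid e\big]\le3^{1/4}\pi_y^{3/4}.
\]
Hence $\pi_y\|\bar a^{(i)}\|^2\le\sqrt{3\pi_y}$ on the event $[r]_i=y$. Put $B=2(\|v\|+|e|)$. If $|y|>B$, this event forces $|\inner{a,v}|\ge|y|/2$. Since $\E\inner{a,v}^6\le15\|v\|^6$, we then have $\pi_y\le C(B/|y|)^6$. By \eqref{eq:count} again,
\[
\E\big[\|\phi_i\|^2\mid e\big]\le c_i^2\sum_yy^2\sqrt{3\pi_y}\le Cc_i^2\,2^iB^2 .
\]

In both models $\E B^2\le CM\omega^2$, so \eqref{eq:phi} holds. Since $\sum_ic_i2^{i/2}\le C_\alpha$, Minkowski's inequality shows that $\phi=\sum_i\phi_i$ satisfies $\E\|\phi\|^2\le C_\alpha M\omega^2$. We have $h=U\phi$, and we take $f=\phi-\E\phi$.
\end{proof}

\subsection{One Period}

The length of a period depends on the same residuals that form the step. The next lemma shows that this dependence costs almost nothing.

\begin{lem}\label{lem:period}
For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Let $v$ and $\omega$ be as in Lemma~\ref{lem:split}, and let $(a_t,r_t)$ be independent copies of $(a,r)$. Given $\nu>0$ and an integer $P\ge C_\alpha M$, define
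\[
p=\min\Big\{q\ge P:\ K^2\sum_{t\le q}r_t^2\le\nu q^2\Big\},\qquad g=\frac1p\sum_{t\le p}r_ta_t,\qquad \bar p=\frac{K^2\omega^2}{\nu}.
\]
Then $g=\Sigma v+w+\xi$ for random vectors $w$ and $\xi$, and
\begin{align}
\E(p-\bar p)_+&\le2P+\alpha\bar p,\label{eq:p1}\\
\E\|w\|_{(s)}^2&\le C_\alpha M\omega^2/P,\label{eq:p2}\\
\ln\E\exp(u\xi_j)&\le\tfrac12(1+\alpha)u^2\nu+\alpha|u|\sqrt\nu\qquad\text{for all $j$ and all $u\in\R$}.\label{eq:p3}
\end{align}
\end{lem}

\begin{proof}
We may assume $\omega>0$. It suffices to treat $\alpha\le1/4$ and to prove \eqref{eq:p1} and \eqref{eq:p3} with $C\sqrt\alpha$ in place of $\alpha$. The stopping time $p$ is finite by the law of large numbers. Apply Lemma~\ref{lem:split} to each row, and set
\[
w=\frac1p\,U\sum_{t\le p}f_t,\qquad \xi=\frac1p\sum_{t\le p}\zeta_t .
\]
The averages of i.i.d.\ centered vectors $y_t$ form a reverse martingale. Doob's inequality therefore gives
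\begin{equation}\label{eq:doob}
\E\sup_{q\ge q_0}\Big\|\frac1q\sum_{t\le q}y_t\Big\|^2\le\frac{4\,\E\|y_1\|^2}{q_0}.
\end{equation}
With $y_t=f_t$ and $q_0=P$, this proves \eqref{eq:p2}.

\emph{Location of $p$.} Let $p^*=\max(P,\bar p)$ and $\kappa=1+\alpha^2$. For $l\in\mathbb Z$, put $t_l=p^*\kappa^{l+1/2}$ and $E_l=\{t_{l-1}<p\le t_l\}$. Write $Q_q=q^{-1}\sum_{t\le q}r_t^2$, so that the stopping condition reads $Q_q\le\omega^2q/\bar p$.

If $E_l$ occurs with $l<0$, then $P\le p\le p^*\kappa^{-1/2}$. Hence $p^*=\bar p$ and $Q_p\le\kappa^{-1/2}\omega^2$. If $E_l$ occurs with $l>0$, then $p-1\ge P$ and the condition failed at $p-1$. Hence $Q_{p-1}>\omega^2(p-1)/p^*\ge\kappa^{1/4}\omega^2$, because $P\ge C_\alpha$. In both cases, $|Q_q-\omega^2|\ge c\alpha^2\omega^2$ for some $q\ge t_l/3$. By \eqref{eq:doob}, Markov's inequality and $\E r^4\le CM\omega^4$,
\[
\PP(E_l)\le\frac{CM}{\alpha^4t_l}\qquad(l\ne0).
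\]
The event $E_l$ is empty unless $t_l\ge P$. For $P\ge C_\alpha M$, it follows that
\begin{equation}\label{eq:cells}
\PP(E_0^c)\le\sum_{l\ne0}\PP(E_l)^\alpha\le\frac1{1-\kappa^{-\alpha}}\Big(\frac{CM}{\alpha^4P}\Big)^\alpha\le\alpha .
\end{equation}

\emph{Proof of \eqref{eq:p1}.} Let $p'=\min(p,n)$ for an integer $n\ge P$. Either $p'=P$, or the stopping condition failed at $p'-1$. Therefore
\[
(p'-1)^2\le(P-1)^2+\frac{K^2}{\nu}\sum_{t\le p'}r_t^2 .
\]
By Wald's identity and Jensen's inequality, $y=\E p'-1$ satisfies $y^2\le(P-1)^2+\bar p\,(y+1)$. This forces $y\le P+\bar p$. Letting $n\to\infty$ gives $\E p\le P+1+\bar p$. On $E_0$ we have $p\ge(1-\alpha^2)\bar p$, so \eqref{eq:cells} gives $\E(\bar p-p)_+\le2\alpha\bar p$. Thus
\[
\E(p-\bar p)_+=\E p-\bar p+\E(\bar p-p)_+\le2P+2\alpha\bar p .
\]

\emph{Proof of \eqref{eq:p3}.} Let $\nu'=(1+\alpha)^2\nu$. By \eqref{eq:selfnorm} and optional stopping for nonnegative supermartingales, together with the stopping condition,
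\[
\E\exp\big(up\,\xi_j-\tfrac12u^2\nu'p^2\big)\le1\qquad\text{for all }u.
\]
Fix $l$ and put $X=p\,\xi_j/t_l$. Then $\E[\exp(uX)\one_{E_l}]\le\exp(u^2\nu'/2)$ for all $u$, and $|\xi_j-X|\le\alpha^2|X|$ on $E_l$. H\"older's inequality with three factors gives
\begin{align*}
\E\big[\exp(u\xi_j)\one_{E_l}\big]
&\le\Big(\E\Big[\exp\Big(\frac{uX}{1-2\alpha}\Big)\one_{E_l}\Big]\Big)^{1-2\alpha}\Big(\E\big[\exp(\alpha|uX|)\one_{E_l}\big]\Big)^{\alpha}\,\PP(E_l)^\alpha\\
&\le\big(2\,\PP(E_l)\big)^\alpha\exp\big(\tfrac12(1+C\alpha)u^2\nu\big).
\end{align*}
Summing over $l$ and using \eqref{eq:cells}, we obtain
\[
\psi(u):=\ln\E\exp(u\xi_j)\le2\alpha+\tfrac12(1+C\alpha)u^2\nu .
\]
Let $u_0=\sqrt{\alpha/\nu}$. If $|u|\ge u_0$, then $2\alpha\le2|u|\sqrt{\alpha\nu}$. If $|u|<u_0$, the convexity of $\psi$ and $\psi(0)=0$ give $\psi(u)\le(|u|/u_0)\max\psi(\pm u_0)\le C|u|\sqrt{\alpha\nu}$. This proves \eqref{eq:p3}.
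\end{proof}

\subsection{The Whole Run}

We need one deterministic fact about thresholding.

\begin{lem}\label{lem:thr}
Let $x$ have support $S$ with $|S|\le s$. Let $z=x+\Xi+\beta$ and $\hat x=T_s(H_\lambda(z))$. For $\theta\in(0,1/2]$,
\[
\|\hat x-x\|^2\le\sum_jx_j^2\,\one\{|x_j|\le(1+\theta)\lambda\}+(1+\theta)\|\Xi_S\|^2+C\theta^{-2}\Gamma+C\theta^{-4}\|\beta\|_{(s)}^2,
\]
where
\[
\Gamma=\sum_{j\in S}\Xi_j^2\,\one\{|\Xi_j|>(1-\theta)\theta\lambda\}+\sum_{j\notin S}\Xi_j^2\,\one\{|\Xi_j|>(1-\theta)\lambda\}.
\]
\end{lem}

\begin{proof}
Let $\hat S$ be the support of $\hat x$, and let $y=z-x$. Put
\[
\Delta_1=\sum_{j\in S}y_j^2\,\one\{|y_j|>\theta\lambda\},\qquad \Delta_2=\sum_{j\in\hat S\setminus S}y_j^2 .
\]
Every index in the second sum has $|y_j|>\lambda$, and $\|\hat x-x\|^2\le\|y_S\|^2+\Delta_2+\|x_{S\setminus\hat S}\|^2$.

Consider $j\in S\setminus\hat S$. If $|z_j|\le\lambda$, then either $|x_j|\le(1+\theta)\lambda$, or else $|y_j|>\theta\lambda$ and $|x_j|\le2|y_j|/\theta$. If $|z_j|>\lambda$, then $|\hat S|=s$, so $|\hat S\setminus S|\ge|S\setminus\hat S|$. The indices $j$ of this second kind can therefore be matched with distinct indices $j'\in\hat S\setminus S$, and $|z_j|\le|z_{j'}|=|y_{j'}|$. For them, $|x_j|\le2|y_{j'}|+|y_j|\one\{|y_j|>\theta\lambda\}$. Altogether,
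\[
\|\hat x-x\|^2\le\sum_jx_j^2\,\one\{|x_j|\le(1+\theta)\lambda\}+\|y_S\|^2+4\theta^{-2}\Delta_1+9\Delta_2 .
\]
If $|y_j|>t$ and $|\Xi_j|\le(1-\theta)t$, then $|\beta_j|\ge\theta|y_j|$. Hence
\[
y_j^2\,\one\{|y_j|>t\}\le2\,\Xi_j^2\,\one\{|\Xi_j|>(1-\theta)t\}+\theta^{-2}\beta_j^2 .
\]
Apply this to $\Delta_1$ with $t=\theta\lambda$ and to $\Delta_2$ with $t=\lambda$, noting that each sum has at most $s$ terms. Finally, use $\|y_S\|^2\le(1+\theta)\|\Xi_S\|^2+(1+\theta^{-1})\|\beta_S\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=c\eta$ with a sufficiently small universal $c\le1/20$, and take $\delta_0=\theta^3/2$. The constant $C_1$ will be large in terms of $\theta$. In particular, $L\ge C_1\ge\theta^{-5}$.

The error $v^k=x-x^k$ is $2s$-sparse, and the rows of period $k$ are independent of the past. We may therefore apply Lemma~\ref{lem:period} conditionally on the past, with
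\[
\alpha=\theta^4,\qquad v=v^k,\qquad \nu=\nu_k,\qquad P=P_k:=\lceil p_{\min}+\theta\sigma^2/\nu_k\rceil .
\]
It gives $g^k=\Sigma v^k+w^k+\xi^k$. Since $z^{k+1}=(1-\theta)z^k+\theta(x^k+g^k)$, we can write $z^k=x+\Xi^k+\beta^k$, where $\Xi^0=0$, $\beta^0=-x$, and
\begin{equation}\label{eq:rec}
\Xi^{k+1}=(1-\theta)\Xi^k+\theta\xi^k,\qquad
\beta^{k+1}=(1-\theta)\beta^k+\theta\big[(\Sigma-I)v^k+w^k\big].
\end{equation}

\emph{Step 1: the noise $\Xi^k$.} We have $\Xi^k=\sum_{i<k}\theta(1-\theta)^{k-1-i}\xi^i$ and $\nu_i=\theta^{-1}(1-\theta)^{-(k-1-i)}\tau_k^2$. Thus
\[
\sum_{i<k}\theta^2(1-\theta)^{2(k-1-i)}\nu_i\le\tau_k^2,\qquad
\sum_{i<k}\theta(1-\theta)^{k-1-i}\sqrt{\nu_i}\le\frac{2\tau_k}{\sqrt\theta}.
\]
Let $Z=\Xi_j^k/\tau_k$. Applying \eqref{eq:p3} conditionally, from the last period to the first, gives
\[
\ln\E\exp(uZ)\le\tfrac12(1+\theta)u^2+\theta^3|u| .
\]
Taking $u=\pm\theta$ and using $\cosh y\ge1+y^2/2$, we get $\E Z^2\le1+C\theta$. Chernoff's bound gives $\PP(|Z|>t)\le2\exp(-(1-2\theta)t^2/2)$ for $t\ge1$, and this is trivial for $t<1$. Integrating the tail,
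\[
\E\big[Z^2\one\{|Z|>t\}\big]\le C_\theta\exp\big(-(1-3\theta)t^2/2\big).
\]
Let $\Gamma_k$ be the quantity $\Gamma$ of Lemma~\ref{lem:thr} for $\Xi=\Xi^k$ and $\lambda=\sqrt L\,\tau_k$. Since $L\ge2(1+10\theta)\ln(N/s)+C_1$ and $(1-5\theta)(1+10\theta)\ge1$, a large $C_1$ gives
\[
\tau_k^{-2}\,\E\Gamma_k\le C_\theta\Big(s\exp\big(-(1-5\theta)\theta^2L/2\big)+N\exp\big(-(1-5\theta)L/2\big)\Big)\le\theta^3s .
\]

\emph{Step 2: the error.} Define
\[
B_k=\tau_k^{-2}\,\E\|\beta^k\|_{(s)}^2,\qquad
\mu_k=\sum_j\frac{x_j^2}{\tau_k^2}\,\one\Big\{\frac{x_j^2}{\tau_k^2}\le(1+\theta)^2L\Big\}.
\]
By Lemma~\ref{lem:thr} and Step 1, there are random variables $Y_k\ge0$ such that
\begin{equation}\label{eq:Y}
\|v^k\|^2\le\tau_k^2(\mu_k+Y_k),\qquad \E Y_k\le(1+C\theta)s+C\theta^{-4}B_k .
\end{equation}
For each nonzero $x_j$, the sequence $x_j^2/\tau_k^2$ is geometric with ratio $1/(1-\theta)$. It is counted in $\mu_k$ only while it is at most $(1+\theta)^2L$. Hence $\mu_k=0$ for large $k$, and
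\begin{equation}\label{eq:budget}
\sup_k\mu_k\le(1+\theta)^2sL,\qquad \theta\sum_{k=0}^\infty\mu_k\le(1+\theta)^2sL .
\end{equation}
The second bound is the reason why the support is paid for only once.

\emph{Step 3: the remainder $\beta^k$.} The conditional mean square residual in period $k$ satisfies $\omega_k^2\le(1+\delta)\|v^k\|^2+\sigma^2$. Also, $\sigma^2/P_k\le\nu_k/\theta\le\tau_k^2/\theta^2$. By \eqref{eq:rip} and \eqref{eq:p2}, for large $C_1$,
\begin{align*}
\E\|(\Sigma-I)v^k+w^k\|_{(s)}^2
&\le\Big(2\delta^2+\frac{C_\theta M}{p_{\min}}\Big)\E\|v^k\|^2+C_\theta M\tau_k^2\\
&\le\theta^6\,\E\|v^k\|^2+C_\theta M\tau_k^2 .
\end{align*}
We now fix $C_1$. Apply the inequality $(y+y')^2\le(1+\theta/2)y^2+(1+2/\theta)y'^2$ to \eqref{eq:rec}, and divide by $\tau_{k+1}^2$. This gives
\[
B_{k+1}\le(1-\theta/2)B_k+4\theta^7(\mu_k+\E Y_k)+C_\theta M .
\]
Substituting \eqref{eq:Y} and using that $\theta$ is small, we obtain
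\begin{equation}\label{eq:B}
B_{k+1}\le(1-\theta/4)B_k+4\theta^7(\mu_k+2s)+C_\theta M,\qquad B_0\le s .
\end{equation}
By \eqref{eq:budget} and \eqref{eq:B},
\[
\sup_kB_k\le s+C\theta^6sL+C_\theta M,\qquad \limsup_kB_k\le C\theta^6s+C_\theta M .
\]
Inserting these bounds in \eqref{eq:Y} and using $\theta^{-4}s\le\theta sL$ proves \eqref{eq:err} and \eqref{eq:limsup}.

Let $\ell_k=\ln(\tau_0^2/\tau_k^2)$, so that $\theta k\le\ell_k$. Summing \eqref{eq:B} and using \eqref{eq:budget} gives
\[
\theta\sum_{i<k}B_i\le4s+C\theta^6(sL+s\ell_k)+C_\theta M\ell_k .
\]
Together with \eqref{eq:Y}, this yields
\begin{equation}\label{eq:sumY}
\theta\sum_{i<k}\E Y_i\le C\theta sL+\big((1+C\theta)s+C_\theta M\big)\ell_k .
\end{equation}

\emph{Step 4: the number of rows.} Let $\bar p_i=K^2\omega_i^2/\nu_i$. We have $\tau_i^2/\nu_i=\theta/(1-\theta)$. We also have $1/\nu_i=\tau_{i+1}^{-2}-\tau_i^{-2}$, so $\sum_{i<k}1/\nu_i\le\tau_k^{-2}$. By \eqref{eq:Y} and \eqref{eq:budget},
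\begin{equation}\label{eq:sumpbar}
\sum_{i<k}\bar p_i\le(1+C\theta)\Big(n_k^*+K^2\theta\sum_{i<k}Y_i\Big).
\end{equation}
By \eqref{eq:p1},
\begin{equation}\label{eq:over}
\E\sum_{i<k}(p_i-\bar p_i)_+\le2(p_{\min}+1)k+\frac{2\theta\sigma^2}{\tau_k^2}+\theta^4\,\E\sum_{i<k}\bar p_i .
\end{equation}
The first term on the right is at most $C_\theta M\ell_k$, and the second is at most $2\theta n_k^*$. Since $n_k\le\sum_{i<k}\bar p_i+\sum_{i<k}(p_i-\bar p_i)_+$, the bounds \eqref{eq:sumY}--\eqref{eq:over} give
\[
\E(n_k-n_k^*)_+\le C\theta\, n_k^*+K^2\big((1+C\theta)s+C_\theta M\big)\ell_k .
\]
This proves \eqref{eq:rows}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:main} with $\eta'=\eta/10$. Let $k$ be the first index for which the right side of \eqref{eq:err} is at most $\varepsilon^2\rho^2$. Since $M\le K^2s$, we have $\ell_k\le2\ln(1/\varepsilon)+\ln(C_{\eta,K}L)$. By \eqref{eq:rows},
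\[
\E n_k\le(1+\eta')K^2sL+K^2\big((1+\eta')s+C_2M\big)\big(2\ln(1/\varepsilon)+\ln(C_{\eta,K}L)\big).
\]
The contribution of $\ln(C_{\eta,K}L)$ is at most $\eta'sL+C_{\eta,K}s$. This gives (a) and (b).

For (c), use $\varepsilon/\ln(N/s)$ in place of $\varepsilon$. The error bound then holds with probability tending to one by Markov's inequality. For fixed $\eta$ we still have $\ell_k=o(L)$. Hence \eqref{eq:rows} gives $\PP\big(n_k>(1+\sqrt\eta)sL\big)\le\sqrt\eta+o(1)$. Now let $\eta$ tend to zero sufficiently slowly.
\end{proof}

\section{Optimality of the Rate}\label{sec:opt}

We compare Corollary~\ref{cor} with three lower bounds. The first is the standard computation for KZ on a known support. The second shows that, for the iteration \eqref{eq:kzpt}, no schedule of periods removes the product. The third holds for all algorithms, and uses the Dirac comb examples familiar from \cite{CRT,CP}.

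\begin{prop}\label{prop}
Let $\sigma=0$.
\begin{enumerate}
\item[(a)] Let the rows be Gaussian, Bernoulli or Hadamard, and let $x$ have a known support $S$ of size $s$. Any iteration that starts at $y^0=0$ and adds a multiple of $(a_t)_S$ at step $t$ satisfies $\E\|y^n-x\|^2\ge(1-1/s)^n\|x\|^2$. It therefore needs $n\ge2(s-1)\ln(1/\varepsilon)$ rows to reach mean square error $\varepsilon^2\|x\|^2$.
\item[(b)] In model (G), let $2\le s\le N/4$, and let $x$ have at most $s/2$ nonzero entries. For any deterministic sequence of periods, the iteration \eqref{eq:kzpt} started at zero satisfies
\[
\E\|x^k-x\|^2\ge\exp\Big(-\frac{Cn_k}{s\ln(N/s)}\Big)\|x\|^2 .
\]
\item[(c)] Let $s<N$ be powers of two, and let the rows be drawn independently from the Walsh--Hadamard matrix. Suppose that an algorithm, with any stopping rule and unlimited memory, achieves $\E\|\hat x-x\|^2\le\varepsilon^2$ for every $s$-sparse unit vector $x$. Then, for some such $x$, its expected number of rows is at least $(1-2\varepsilon^2)\,s\log_2(N/s)$.
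\end{enumerate}
\end{prop}

Since $\log_2(N/s)=\ln(N/s)/\ln2$, part (c) shows that for small $\varepsilon$ the Hadamard bound in Corollary~\ref{cor}(c) is within a factor $2\ln2$ of the best possible.

\begin{proof}
(a) The best multiple is the one given by the orthogonal projection. It lowers the squared error by $\inner{a_S,y-x}^2/\|a_S\|^2$. In each of the three cases $\E[a_Sa_S^T/\|a_S\|^2]=I/s$, which gives the first claim. The second follows from $-\ln(1-1/s)\le1/(s-1)$.

(b) Condition on $x^k$ and on the residuals of period $k$. At least $N/2$ coordinates lie outside the supports of both $x$ and $x^k$. On these coordinates, the entries of $x^k+g^k$ are independent centered Gaussians of variance $p_k^{-2}\sum_tr_t^2$. The operator $T_s$ keeps at least the $\lceil s/2\rceil$ largest entries outside the support of $x$. Split the Gaussian entries into $\lceil s/2\rceil$ groups of size at least $\lfloor N/(2s)\rfloor$, and take the largest square in each group. The expected maximum of $q$ squared standard normals is at least $c\ln(2q)$, so
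\[
\E\|x^{k+1}-x\|^2\ge\frac{cs\ln(N/s)}{p_k}\,\E\|x^k-x\|^2\ge\exp\Big(-\frac{p_k}{cs\ln(N/s)}\Big)\E\|x^k-x\|^2 .
\]
Multiplying these inequalities over $k$ gives the claim.

(c) Let $d=\log_2(N/s)$, and index rows and columns by pairs in $\mathbb F_2^{\log_2s}\times\mathbb F_2^d$. For $u\in\mathbb F_2^d$, let $x^{(u)}$ equal $s^{-1/2}$ on the columns whose second index is $u$, and zero elsewhere. These vectors are orthonormal and $s$-sparse. The row $(t_1,t_2)$ gives the measurement $\sqrt s\,\one\{t_1=0\}(-1)^{t_2\cdot u}$.

Choose $u$ uniformly at random. Let $n$ be the number of rows read, and let $n'$ be the number of those with $t_1=0$. The observations impose $n'$ linear equations on $u$, and the posterior is uniform on their solutions. If $n'<d$, there are at least two solutions, so the conditional mean square error is at least $1/2$. Hence $\PP(n'<d)\le2\varepsilon^2$. Wald's identity gives $\E n=s\,\E n'\ge(1-2\varepsilon^2)sd$.
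\end{proof}

\section{Additional Related Work}\label{sec:related}

Several parts of KZAT have appeared before. The sparse Kaczmarz method \cite{SL} and its averaged version \cite{TL} keep an unthresholded vector next to the sparse iterate. Steinhardt, Wager and Liang \cite{SWL} soft-threshold a weighted average of past gradient steps, which is close to our $z^k$, and obtain Lasso-type error bounds in one pass. Geometrically decreasing thresholds are used for IHT by Ndaoud \cite{Ndaoud}. Combining statistics from successive rounds and testing them near $\sqrt{2\ln(N/s)}$ standard deviations is the basis of the decoder of Joseph and Barron \cite{JB}, where the amplitudes are known. Our rule for ending a period is a fixed-width stopping rule in the sense of Chow and Robbins \cite{CR}. Related rules are used to choose batch sizes in \cite{BCNW}.

The closest work in spirit is Bayesian online compressed sensing \cite{RKI,MKTZ}. These papers assume a known prior and $s$ proportional to $N$. Using methods of statistical physics, they describe the state of an online algorithm as a Gaussian observation of $x$ whose precision grows at a rate inverse to the mean square error. Theorem~\ref{thm:main} gives a rigorous, finite-dimensional bound of this kind for every fixed signal and for rows with dependent entries. Our count of rows integrates the error against the precision, as does the I-MMSE formula \cite{GSV}.

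Multistage stochastic methods \cite{ANW,JKT} allow more general designs and losses than we do, but every stage uses at least order $s\ln N$ samples. Online methods that first identify the support, such as \cite{FGLS}, reach known-support behavior when the nonzero entries are large enough.

For BOS, $\ell_1$ minimization recovers a fixed signal exactly from $Cs\ln N$ rows \cite{CP}. Chen et al.\ \cite{Chen} prove that it has the Gaussian phase transition for a wide class of matrices, when the support and signs are random and $s$ is proportional to $N$. Corollary~\ref{cor}(c) instead concerns approximate recovery of arbitrary signals with $s\ll N$. Inequalities like \eqref{eq:selfnorm} are classical for conditionally symmetric variables \cite{dlP}, whereas Lemma~\ref{lem:split} needs no symmetry. Decompositions of $\inner{a,v}$ into level sets also appear in proofs of the RIP \cite{HR,BDJR}.

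\section{Conclusions}\label{sec:concl}

We have shown that a thresholded Kaczmarz method can find the support of a sparse solution at a one-time cost of about $2s\ln(N/s)$ rows, and otherwise converge as if the support were known. The period that achieves this is not fixed. It is long when many entries are about to be found, and short at other times.

Some questions remain open. For Hadamard rows and fixed matrices, we obtain the known-support rate only up to a constant factor. When rows are reused, our proof draws them independently, so it does not cover several epochs of reshuffling. For Gaussian rows, the two terms of \eqref{eq:headline} match $\ell_1$ minimization and KZ on the true support, but we have not proved a lower bound for all single-pass algorithms. Finally, the constants that depend on $\eta$ are large, and we have not studied practical choices of the parameters numerically.

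\begin{thebibliography}{99}\small

\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright, Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions, \emph{NeurIPS}, 2012.

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014).

\bibitem{BD} T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 27 (2009).

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, arXiv:2005.06994.

\bibitem{BCNW} R. H. Byrd, G. M. Chin, J. Nocedal and Y. Wu, Sample size selection in optimization methods for machine learning, \emph{Math. Program.} 134 (2012).

\bibitem{CP} E. J. Cand\`es and Y. Plan, A probabilistic and RIPless theory of compressed sensing, \emph{IEEE Trans. Inform. Theory} 57 (2011).

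\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, \emph{IEEE Trans. Inform. Theory} 52 (2006).

\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

\bibitem{CR} Y. S. Chow and H. Robbins, On the asymptotic theory of fixed-width sequential confidence intervals for the mean, \emph{Ann. Math. Statist.} 36 (1965).

\bibitem{dlP} V. H. de la Pe\~na, A general class of exponential inequalities for martingales and ratios, \emph{Ann. Probab.} 27 (1999).

\bibitem{DT} D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, \emph{J. Amer. Math. Soc.} 22 (2009).

\bibitem{FGLS} J. Fan, W. Gong, C. J. Li and Q. Sun, Statistical sparse online regression: a diffusion approximation perspective, \emph{AISTATS}, 2018.

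\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005).

\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, \emph{SODA}, 2016.

\bibitem{JN} H. Jeong and D. Needell, Linear convergence of reshuffling Kaczmarz methods with sparse constraints, arXiv:2304.10123.

\bibitem{JB} A. Joseph and A. R. Barron, Fast sparse superposition codes have near exponential error probability for $R<C$, \emph{IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{JKT} A. Juditsky, A. Kulunchakov and H. Tsyntseus, Sparse recovery by reduced variance stochastic approximation, \emph{Inf. Inference} 12 (2023).

\bibitem{MKTZ} A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborov\'a, Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing, \emph{Allerton Conference}, 2017.

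\bibitem{MTMN} J. D. Moorman, T. K. Tu, D. Molitor and D. Needell, Randomized Kaczmarz with averaging, \emph{BIT} 61 (2021).

\bibitem{NSW} V. Nakos, Z. Song and Z. Wang, (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless, \emph{FOCS}, 2019.

\bibitem{Ndaoud} M. Ndaoud, Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach, arXiv:2008.12236.

\bibitem{RKI} P. V. Rossi, Y. Kabashima and J. Inoue, Bayesian online compressed sensing, \emph{Phys. Rev. E} 94 (2016).

\bibitem{SL} F. Sch\"opfer and D. A. Lorenz, Linear convergence of the randomized sparse Kaczmarz method, \emph{Math. Program.} 173 (2019).

\bibitem{SWL} J. Steinhardt, S. Wager and P. Liang, The statistics of streaming sparse regression, arXiv:1412.4182.

\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009).

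\bibitem{SC} W. Su and E. J. Cand\`es, SLOPE is adaptive to unknown sparsity and asymptotically minimax, \emph{Ann. Statist.} 44 (2016).

\bibitem{TL} L. Tondji and D. A. Lorenz, Faster randomized block sparse Kaczmarz by averaging, arXiv:2203.10838.

\bibitem{Zhang} Z. Zhang, Y. Yu and S. Zhao, Iterative hard thresholding based on randomized Kaczmarz method, \emph{Circuits Systems Signal Process.} 34 (2015).

\end{thebibliography}

\end{document}
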